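# Market Power and the Exponent of Price Impact: Linear Equilibria of an Anonymous Market Making Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The impact of a trade decays slowly, and the rate of decay is usually deduced by assuming that prices are efficient. This paper derives it instead from the quotes of $N\ge3$ strategic market makers. We study Singh's demand schedule game with anonymous trading, where order flow is any invertible linear filter of Brownian motion. There is at most one linear symmetric Nash equilibrium. We give its impact kernel and an exact condition for existence, which holds for all self-exciting flows with convex excitation. If such a flow is critical with tail exponent $\alpha\in(0,1)$, then at lags that are long but short of the discounting horizon, impact decays with exponent
$$\alpha+\frac1\pi\arcsin\frac{\sin\pi\alpha}{N-1}.$$
The efficient market exponent $\alpha$ is reached only as $N\to\infty$. Conversely, if market makers are patient enough, every nonzero, nonnegative, convex decreasing kernel with positive temporary impact is the equilibrium of a unique such filter, up to scale.

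## 1 Introduction

A large order is executed in pieces, so its cost depends on how fast the impact of the earlier pieces fades. The standard description is the propagator model. If liquidity traders sell at rate $\mathcal N_t$, the price is
$$p_t=P_t-\lambda\mathcal N_t-\int_0^tG(t-s)\mathcal N_s\,ds,\tag{1}$$
where $P_t$ is the unaffected price and $\lambda$ is temporary impact. A constant $G$ gives the Almgren-Chriss model [AC01], and an exponential $G$ gives the resilience of [OW13]. Measured kernels are closer to power laws.

The usual explanation of the power law starts from the long memory of order flow. If cumulative flow has Hurst exponent $\frac12+\alpha$, then returns in (1) are unpredictable when $G(t)$ decays like $t^{-\alpha}$ [BGPW04, Jai15]. This argument imposes a condition on prices. It does not ask whether the firms that set those prices would choose to satisfy it.

Singh [Sin21] built a model in which that question can be asked. In it $N$ market makers continuously submit demand schedules to clear an exogenous flow. For one particular two-factor flow he obtained (1) with a constant $G$. This paper solves the game for general linear flows. Trading is anonymous, so a market maker cannot tell a rival's deviation from a liquidity order. As in [Sin21], we consider equilibria in linear symmetric rules and allow nonlinear deviations. There are three findings.

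First, there is at most one such equilibrium, and its kernel is an explicit series (Theorem 3.5). Existence can fail. It holds for every self-exciting flow with a convex excitation kernel, and the impact is then convex, decreasing and free of price manipulation (Theorem 3.6).

Second, market power changes the exponent of price impact. Suppose such a flow is critical with tail exponent $\alpha$, and let $\rho$ be the discount rate. Theorem 3.7, our main result, shows that $G(t)$ decays like $t^{-\beta}$ in the range $1\ll t\ll1/\rho$, where
$$\beta=\alpha+\theta,\qquad\theta=\frac1\pi\arcsin\frac{\sin\pi\alpha}{N-1}.\tag{2}$$
In the one period auction, imperfect competition multiplies impact by $\frac{N-1}{N-2}$, which is at most 2. Here it multiplies temporary impact by $\rho^{-\theta+o(1)}$, which is unbounded as $\rho\to0$ for every $N$. The reason is that a market maker who trades less today leads her rivals to expect more flow tomorrow. Long memory lets this incentive compound across time scales.

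Third, the game accounts for the kernels used in optimal execution. Any nonzero, nonnegative, convex decreasing $G$ with any $\lambda>0$ is an equilibrium when $\rho$ is small, and the kernel identifies the order flow up to scale (Theorem 3.8). The Almgren-Chriss form arises only when aggregate inventory is a second order autoregression (Proposition 5.1).

Section 2 isolates the incentive in two periods. Section 3 states the dynamic model and the theorems, Section 4 proves them, and Section 5 interprets them.

### 1.1 Related Literature

Three bodies of work are relevant. The first concerns competition in demand schedules [KM89, Kyl89] and its dynamic versions [Vay99, DZ17, KOW18, Sin21]. The dynamic models have a few state variables, which leaves no room for power laws. The oligopolistic Kyle model of [KCL26] has independent noise increments and yields temporary and permanent impact. Competitive dealers facing general flows are treated in [BEM21], which names the strategic case as an open direction. Our auction and preferences come from [Sin21]. Section 5.1 explains how our treatment of deviations differs.

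The second concerns the origin of propagators. The exponent $\alpha$ is derived from price efficiency in [BGPW04, Jai15, JR20], and [MORS26, Bon26] develop that approach further. In [VMTB21] a propagator arises in a stationary Kyle model with a competitive market maker, and the general case is solved numerically. We are not aware of an earlier derivation of power law decay from a game among finitely many market makers, or of formula (2).

The third supplies methods. Frequency domain techniques for trading and signal jamming games appear in [BST10, Tau23]. Our operator $T$ is a form of the Hankel operator linking the past and future of a Gaussian process [Pel03]. The connection between convex kernels and the absence of manipulation is from [ASS12]; see also [Gat10]. The proof of Theorem 3.7 is a rescaling argument in the spirit of the Mercerian theorems in [BGT87, Chapter 5], and it uses a theorem of Deny [Den60].

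## 2 A Two Period Model

This section is only for intuition. Throughout the paper,
$$\epsilon:=\frac1{N-1}.$$

### 2.1 The Model

Liquidity traders sell $u_1$ and $u_2$ shares in two auctions. These quantities are centered with a nonsingular covariance matrix, and $\mathbb E[u_2|u_1]=ru_1$ for some $r\ge0$. A market maker who buys $q_i$ shares at price $p_i$ receives
$$\mathbb E\Big[q_1(\mu-p_1)+q_2(\mu-p_2)-\tfrac{Nc}2(q_1+q_2)^2\Big],\qquad c>0.$$
Linear quotes are schedules of the form $p_1=\mu-N\lambda_1q_1$ and $p_2=\mu-N(gq_1+\lambda_2q_2)$, with $\lambda_1,\lambda_2>0$.

**Proposition 2.1.** *For $N\ge3$ the unique symmetric equilibrium in linear quotes is*
$$g=c,\qquad\lambda_2=\frac c{1-\epsilon},\qquad\lambda_1=\frac{c(1+r)+\epsilon gr}{1-\epsilon}.$$

*Proof.* Against such quotes the remaining market maker faces
$$\mu-p_1=N\epsilon\lambda_1(u_1-q_1),\qquad\mu-p_2=N\epsilon\big(g(u_1-q_1)+\lambda_2(u_2-q_2)\big).$$
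Her first order conditions at $q_i=u_i/N$ are
$$gu_1+(1-\epsilon)\lambda_2u_2=c(u_1+u_2),\qquad(1-\epsilon)\lambda_1u_1=c(1+r)u_1+\epsilon g\,\mathbb E[u_2|u_1].$$
They are necessary, since changing her three coefficients produces every small linear nonanticipating change in her trades. Their only solution is the stated one. It has $\lambda_1,\lambda_2\ge g>0$, so her objective is concave and the conditions are sufficient. ∎

### 2.2 Discussion

The term $c(1+r)$ pays for present and expected inventory, and $1/(1-\epsilon)$ is the static markup. The term $\epsilon gr$ is dynamic. A share that she declines today goes to her rivals and lowers their quotes tomorrow. This benefits her, because she expects to be buying tomorrow.

Delayed impact therefore raises current impact. With more periods, forecasts also depend on older trades, so the same term raises delayed impact, and the effect feeds on itself.

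## 3 The Dynamic Model

We describe the market, define equilibrium, and then state four theorems.

### 3.1 The Model

A filtered probability space satisfying the usual conditions carries independent Brownian motions $B$ and $B^D$. The common valuation of the asset is $D_t=D_0+\mu t+\sigma_DB^D_t$. Liquidity traders sell at rate $\mathcal N_t$, and $S_t=\int_0^t\mathcal N_s\,ds$. Market maker $n$ buys at rate $q^n_t$ and holds $X^n_t=X^n_0+\int_0^tq^n_s\,ds$. The initial inventories are constants that sum to zero.

At each instant every market maker submits a strictly decreasing affine schedule. The price $p_t$ is the one at which
$$q^1_t+\dots+q^N_t=\mathcal N_t.\tag{3}$$
Market maker $n$ maximizes
$$\mathbb E\int_0^\infty e^{-\rho t}\Big(q^n_t(D_t-p_t)+\mu X^n_t-\frac{\gamma\sigma_D^2}2(X^n_t)^2\Big)dt,\tag{4}$$
where $\rho,\gamma,\sigma_D>0$. We put
$$P_t:=D_t+\frac\mu\rho,\qquad\Gamma:=\frac{\gamma\sigma_D^2}{N\rho}.$$

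Let $\mathcal H$ be the Hilbert space of progressively measurable processes with inner product $\langle u,v\rangle=\mathbb E\int_0^\infty e^{-\rho t}u_tv_t\,dt$. Let $\mathcal H_D$ be the subspace adapted to $D$, and $\mathcal H_0$ the deterministic subspace.

A *kernel* is a real measure $K=\lambda\delta+G(t)dt$ on $[0,\infty)$, with $\delta$ the unit mass at zero, such that
$$|K|:=|\lambda|+\int_0^\infty e^{-\rho t/2}|G(t)|\,dt<\infty.$$
Kernels form a commutative Banach algebra $\mathcal W$ under convolution. They act on $\mathcal H$ by
$$(Kv)_t=\lambda v_t+\int_0^tG(t-s)v_s\,ds,$$
and $\|Kv\|\le|K|\,\|v\|$. For $y\ge0$ write $e_y=e^{-yt}dt$. Put $I=e_0$, so that $S=I\mathcal N$.

Hats denote Laplace transforms, and $\ell$ is the line $\{z=\rho/2+i\omega:\omega\in\mathbb R\}$. By the Paley-Wiener theorem, $K$ is invertible in $\mathcal W$ if and only if $\lambda\neq0$ and $\hat K$ has no zero in $\operatorname{Re}z\ge\rho/2$.

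**Definition 3.1.** An **order flow** is a process of the form
$$\mathcal N=\sigma A^{-1}B,\tag{5}$$
where $\sigma>0$ and $A=\delta+b(t)dt$ is invertible in $\mathcal W$.

Put $k(t)=A^{-1}([0,t])$ and $\chi(z)=z\hat A(z)$. Then
$$\mathcal N_t=\sigma\int_0^tk(t-s)\,dB_s,\qquad Ak=1,\qquad\hat k=1/\chi.$$
Also $k\in\mathcal H_0$, and $e^{-\rho t/2}k(t)$ is bounded.

For example, $\chi(z)=z+\kappa+\nu/z$ corresponds to
$$d\mathcal N_t=-(\kappa\mathcal N_t+\nu S_t)\,dt+\sigma\,dB_t.\tag{6}$$
The flow of [Sin21], started at rest, is the case $\kappa=\phi+\psi$, $\nu=\phi\psi$ with $\phi,\psi>0$. Our main example is the Gaussian counterpart of a Hawkes flow.

**Definition 3.2.** An order flow is **self-exciting** if
$$d\mathcal N_t=\Big(-\kappa\mathcal N_t+\int_0^ta(t-s)\mathcal N_s\,ds\Big)dt+\sigma\,dB_t,\tag{7}$$
where $a:[0,\infty)\to[0,\infty)$ is convex and nonincreasing and $\int_0^\infty a\le\kappa$. It has **memory** $\alpha\in(0,1)$ if in addition $\int_0^\infty a=\kappa$, $a>0$, and $a(xt)/a(t)\to x^{-1-\alpha}$ as $t\to\infty$ for every $x>0$.

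Here $b(t)=\kappa-\int_0^ta$ and $\chi(z)=z+\kappa-\hat a(z)$. Since $\operatorname{Re}\chi(z)\ge\operatorname{Re}z$ on the right half plane, (7) defines an order flow for every $\rho>0$. An example with memory $\alpha$ is $\kappa=1$, $a(t)=\alpha(1+t)^{-1-\alpha}$. For any flow with memory $\alpha$, (23) below shows that the variance of $S_t$ is regularly varying with index $1+2\alpha$.

### 3.2 Equilibrium Concept

**Definition 3.3.** A **linear rule** is a pair $(Y,K)$ with $Y\in\mathcal H_D$ and $K=\lambda\delta+G\,dt\in\mathcal W$, $\lambda>0$. A market maker using it offers at time $t$ to trade at any rate $q$ for the price
$$Y_t-N\lambda q-N\int_0^tG(t-s)q_s\,ds,\tag{8}$$
where $q_s$ is her own past trading rate.

The rule uses only valuations and her own trades. Each past price lies on her own past schedule, so a time invariant linear dependence on past prices can be substituted out. Such rules are therefore included, subject to the integrability of $Y$ and $K$. When everyone uses a linear rule, (3) and (8) form a Volterra system of the second kind, which has a unique locally integrable solution.

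**Definition 3.4.** A **linear symmetric Nash equilibrium** is a profile of linear rules $(Y^1,K),\dots,(Y^N,K)$ with a common kernel such that:

1. The resulting trading rates belong to $\mathcal H$.
2. No market maker can increase (4), while the others keep their rules, by using any progressively measurable schedules under which the market clears with her trading rate in $\mathcal H$.

From now on, "equilibrium" has this meaning. The definition lets the deviator observe everything. The necessity part of our proof uses only deviations to other linear rules, so the results are the same if she observes only valuations, prices and her own trades.

### 3.3 Equilibrium Characterization

For a kernel $K$, let $TK$ be the kernel such that
$$\big((TK)\mathcal N\big)_t=\mathbb E_t\int_{[0,\infty)}e^{-\rho s}\mathcal N_{t+s}\,K(ds).\tag{9}$$
Thus $T$ applies $K$ to discounted future flow and expresses the forecast in terms of past flow. Lemma 4.1 shows that it is well defined.

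**Theorem 3.5.** *Fix an order flow. If $N=2$ there is no equilibrium. If $N\ge3$, the series*
$$K=\lambda\delta+G\,dt:=\Gamma I+N\Gamma\sum_{j\ge1}\epsilon^jT^jI\tag{10}$$
*converges in $\mathcal W$. Put $L=\Gamma I+\epsilon K$. An equilibrium exists if and only if*
$$\lambda>0\quad\text{and}\quad\operatorname{Re}\hat L\ge0\ \text{on }\ell.\tag{11}$$
*It is then unique, its kernel is $K$, and*
$$p=P-K\mathcal N,\qquad q^n=\frac{\mathcal N}N-X^n_0w.\tag{12}$$
*Here $w$ is the unique solution in $\mathcal H_0$ of*
$$\int_{[0,\infty)}e^{-\rho s}w_{t+s}\,L(ds)=\Gamma\Big(1-\int_0^tw_s\,ds\Big).\tag{13}$$

**Theorem 3.6.** *If $N\ge3$ and the flow is self-exciting, the equilibrium exists for every $\rho>0$. The function $G$ is bounded, convex and nonincreasing, with limit $\Gamma$. It is completely monotone if $a$ is. Every nonzero trading schedule has a positive impact cost:*
$$\int_0^\tau v_t(Kv)_t\,dt\ge\lambda\int_0^\tau v_t^2\,dt\qquad\text{for all }\tau>0,\ v\in L^2[0,\tau].$$

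Let $M(t)=K([0,t])$. This is the fall in price caused by an additional, unanticipated seller who trades at unit rate for a time $t$.

**Theorem 3.7.** *Fix $N\ge3$ and a self-exciting flow with memory $\alpha$, and let $\rho$ vary. Define $\beta$ by (2). Then $\alpha<\beta<1$, and the equilibrium has the following properties.*

1. *For every $x>0$, as $t\to\infty$ and $\rho t\to0$,*
$$\frac{G(xt)}{G(t)}\to x^{-\beta},\qquad\frac{M(xt)}{M(t)}\to x^{1-\beta}.$$
2. *For every $\eta>0$ there is a constant $C$, independent of $\rho$, such that for $1\le t\le1/\rho$,*
$$C^{-1}(\rho t)^{-\beta+\eta}\le\frac{G(t)}\Gamma\le C(\rho t)^{-\beta-\eta}.$$
3. *$\lambda/\Gamma=\rho^{-\beta+o(1)}$ as $\rho\to0$.*

**Theorem 3.8.** *Let $N\ge3$ and $K=\lambda\delta+G\,dt$ with $\lambda>0$. Suppose $G$ is nonnegative, convex and nonincreasing on $(0,\infty)$, integrable near zero, and not identically zero. If*
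$$(1-\epsilon)\rho\hat K(\rho/2)<4\Gamma,\tag{14}$$
*then there is exactly one $A$ in Definition 3.1 for which $K$ is the equilibrium kernel.*

Condition (14) holds for all small $\rho$, because its left side stays bounded while $\Gamma\to\infty$. It also holds for all large $\gamma$. The flow in Theorem 3.8 depends on the parameters, and we do not claim that it is self-exciting or stationary.

## 4 Proofs of Theorems 3.5 to 3.8

We begin with the operator $T$. For $V,V'\in\mathcal W$, the Itô isometry and Plancherel's theorem give
$$\langle V\mathcal N,V'\mathcal N\rangle=\frac{\sigma^2}\rho\langle Vk,V'k\rangle=\frac{\sigma^2}{2\pi\rho}\int_\ell\hat V\,\overline{\hat V'}\,|\hat k|^2\,d\omega.\tag{15}$$
In particular $V\mathcal N=0$ implies $V=0$. The choice $V=(\delta-ye_y)A$ gives $Vk=e^{-yt}$, so $\{Vk:V\in\mathcal W\}$ is dense in $\mathcal H_0$. We also use that $\delta$ and the $e_y$ span a dense subspace of $\mathcal W$. Both density claims follow from uniqueness of the Laplace transform.

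**Lemma 4.1.** *Equation (9) defines a compact operator on $\mathcal W$ with spectral radius at most one, and $T\delta=\delta$. For all $K\in\mathcal W$, $v\in\mathcal H$ and $y\ge0$,*
$$\langle\mathcal N,Kv\rangle=\langle(TK)\mathcal N,v\rangle,\tag{16}$$
$$\widehat{Te_y}(z)=\frac{\chi(z)-\chi(\zeta)}{\chi(\zeta)(z-\zeta)},\qquad\zeta=\rho+y.\tag{17}$$

*Proof.* Put $n(t)=\int e^{-\rho s}k(t+s)K(ds)$. This function is absolutely continuous, with $n'(t)=\int e^{-\rho s}k'(t+s)K(ds)$. In the norm of $\mathcal W$ we have $|n'|\le|k'|\,|K|$. The right side of (9) equals
$$\sigma\int_0^tn(t-u)\,dB_u=\sigma\big((n(0)\delta+n')B\big)_t.$$
Hence $TK=(n(0)\delta+n')A$.

The map $K\mapsto n'$ is linear in $k'$, has norm at most $|k'|$, and has rank one when $k'$ is replaced by an exponential. By density it is a norm limit of finite rank operators. So $T$ is compact.

Fubini's theorem and conditioning give (16). For $K=e_y$ we have $n'=\zeta n-k$ and $n(0)=\hat k(\zeta)$. Thus $\hat n=(\hat k(\zeta)-\hat k(z))/(z-\zeta)$, and (17) follows from $\widehat{TK}=\chi\hat n$.

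Finally, (16), (15) and Cauchy-Schwarz give
$$\|(TK)\mathcal N\|^2=\frac{\sigma^2}{2\pi\rho}\int_\ell\hat K\,\widehat{TK}\,|\hat k|^2\,d\omega\le\|K\mathcal N\|\,\|(TK)\mathcal N\|.$$
So $T$ does not increase the norm $K\mapsto\|K\mathcal N\|$, and its complex eigenvalues have modulus at most one. The nonzero spectrum of a compact operator consists of eigenvalues. ∎

### 4.1 Proof of Theorem 3.5

For $q\in\mathcal H$ we have $\langle1,Iq\rangle=\langle1,q\rangle/\rho$. We also have $\|Iq\|^2=\frac2\rho\langle q,Iq\rangle$, because $\operatorname{Re}(1/z)=\rho/(2|z|^2)$ on $\ell$. Up to a constant, the payoff (4) from the rate $q$ is therefore
$$\langle q,\,P-N\Gamma X^n_0-p\rangle-N\Gamma\langle q,Iq\rangle.$$

Consider linear rules with an arbitrary common kernel $K$ and trading rates in $\mathcal H$, and put $L=\Gamma I+\epsilon K$. Let $\bar Y$ be the average of the $Y^n$. Averaging (8) gives
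$$p=\bar Y-K\mathcal N,\qquad q^n=\frac{\mathcal N}N+u^n,\qquad NKu^n=Y^n-\bar Y.$$
The last equation is a Volterra equation of the second kind, so $u^n\in\mathcal H_D$ and $\sum_nu^n=0$.

Suppose market maker $n$ deviates and trades at rate $q^n+v$. The total rate of the others changes by $-v$. Summing their rules shows that the price becomes $p+N\epsilon Kv$. Define
$$\mathcal B(u,v)=\langle u,Lv\rangle+\Gamma\langle Iu,v\rangle.$$
Her gain is $\langle P-N\Gamma X^n_0-p,v\rangle-N\mathcal B(q^n,v)-N\langle v,Lv\rangle$. By (16) this equals
$$\big\langle(K-\Gamma I-TL)\mathcal N,v\big\rangle+\Big[\langle P-\bar Y-N\Gamma X^n_0,v\rangle-N\mathcal B(u^n,v)\Big]-N\langle v,Lv\rangle.\tag{18}$$

*Necessity.* Let $V\in\mathcal W$ have small norm and let $v'\in\mathcal H_D$. The deviation $v=V\mathcal N+v'$ is produced by the linear rule
$$\tilde K=K(\delta-N\epsilon V)(\delta+NV)^{-1},\qquad\tilde Y=\bar Y+N\epsilon Kv'+N\tilde K(u^n+v').$$
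Indeed, the atom of $\tilde K$ is positive for small $V$, and $\tilde Y-N\tilde K(q^n+v)=p+N\epsilon Kv$. In equilibrium, (18) is therefore nonpositive for all these $v$.

Take $v'=0$. The bracket in (18) vanishes, since $\mathcal N$ is centered and independent of $D$. Rescaling $V$ by small positive and negative numbers shows that the first term vanishes and that $\langle V\mathcal N,LV\mathcal N\rangle\ge0$, for every $V\in\mathcal W$. The first conclusion gives
$$K=\Gamma I+T(\Gamma I+\epsilon K).\tag{19}$$
Apply both sides to $\mathcal N$, pair with $\mathcal N$, and use (16). This gives
$$(1-\epsilon)\langle\mathcal N,K\mathcal N\rangle=2\Gamma\langle\mathcal N,I\mathcal N\rangle=\Gamma\rho\|S\|^2>0,\tag{20}$$
which is impossible when $N=2$. When $N\ge3$ we have $\epsilon<1$, so by Lemma 4.1 the unique solution of (19) is its Neumann series. Since $1+\epsilon=N\epsilon$, that series is (10).

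The second conclusion, with (15) and density, gives $\int_\ell\operatorname{Re}\hat L\,|\hat f|^2d\omega\ge0$ for all $f\in\mathcal H_0$. Take $f(t)=e^{\rho t/2}\cos(\omega_0t)1_{[0,\tau]}(t)$, divide by $\tau$, and let $\tau\to\infty$. As $\operatorname{Re}\hat L$ is bounded, continuous and even in $\omega$, it is nonnegative at $\omega_0$. The inequality $\lambda>0$ is part of Definition 3.3. Thus (11) is necessary.

Under (11), the function $\operatorname{Re}(\hat L+\Gamma/z)$ is positive and continuous on $\ell$ and tends to $\epsilon\lambda>0$ at infinity. Hence $\mathcal B(v,v)\ge c\|v\|^2$ on $\mathcal H$ for some $c>0$. By the Lax-Milgram theorem there is a unique $w\in\mathcal H_0$ with
$$\mathcal B(w,v)=\Gamma\langle1,v\rangle\qquad\text{for all }v\in\mathcal H_0.$$
This is equation (13). The identity extends to all $v\in\mathcal H$, since both sides depend on $v$ only through $t\mapsto\mathbb Ev_t$.

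Now take $V=0$. The bracket in (18) must vanish for all $v\in\mathcal H_D$ and all $n$. Summing over $n$ gives $\bar Y=P$. Then $\mathcal B(u^n+X^n_0w,v)=0$ on $\mathcal H_D$, and coercivity gives $u^n=-X^n_0w$. Thus $Y^n=P-NX^n_0Kw$. This proves uniqueness and (12).

*Sufficiency.* Assume (11) and use the rules just found. Their trading rates are given by (12) and lie in $\mathcal H$. The first two terms of (18) vanish for every $v\in\mathcal H$. The third is nonpositive by (11) and Plancherel's theorem. ∎

### 4.2 Proof of Theorem 3.6

The function $k$ solves $k'=-\kappa k+a*k$ with $k(0)=1$. Equivalently, $k=e^{-\kappa\cdot}+e^{-\kappa\cdot}*a*k$, and iteration gives $k>0$.

For a kernel $F\,dt$ put $m_F(r)=\int_0^\infty e^{-\rho(r+s)}F(r+s)k(s)\,ds$. We claim that
$$T(F\,dt)=m_F(0)\,\delta+\Big(\int_0^\infty a(t+r)m_F(r)\,dr\Big)dt.\tag{21}$$
We have $|m_F(r)|\le Ce^{-\rho r/2}|F\,dt|$, and $a$ is integrable. So both sides are bounded linear maps into $\mathcal W$, and it suffices to check exponentials. For $F(t)=e^{-yt}$ we have $m_F(r)=e^{-\zeta r}/\chi(\zeta)$, and (21) follows from (17) because
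$$\frac{\chi(z)-\chi(\zeta)}{z-\zeta}=1+\int_0^\infty e^{-zt}\int_0^\infty a(t+r)e^{-\zeta r}\,dr\,dt.$$

By (21), $T$ preserves nonnegative kernels, so (10) is nonnegative. Put $h(t)=e^{-\rho t}(\Gamma+\epsilon G(t))$. Equation (19) becomes
$$G(t)=\Gamma+\int_0^\infty a(t+r)m(r)\,dr,\qquad m(r)=\int_0^\infty h(r+s)k(s)\,ds,\qquad(1-\epsilon)\lambda=m(0).\tag{22}$$
The function $m$ is positive and integrable. Thus $\lambda>0$, and $G-\Gamma$ is a positive mixture of shifts of $a$. This gives the stated properties of $G$.

By Pólya's criterion, $G(|t|)$ and $e^{-\rho|t|/2}G(|t|)$ are positive definite functions. The first fact gives the cost inequality. The second gives $\operatorname{Re}\hat K\ge\lambda$ on $\ell$, and hence (11). ∎

### 4.3 Proof of Theorem 3.7

We rescale (22) and pass to a limit. The limiting equation has two power law solutions, and an a priori bound excludes one of them. Below, $C$ denotes constants that depend only on $a$ and $N$, unless stated otherwise.

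Put $\bar a(t)=\int_t^\infty a$, $U(t)=\int_0^tk$ and $c_\alpha=\sin(\pi\alpha)/\pi$. None of these depends on $\rho$. Since $b=\bar a$, the identity $Ak=1$ reads
$$k+\bar a*k=1.$$
Karamata's integral and Tauberian theorems [BGT87, Theorems 1.5.11 and 1.7.1] give, in turn, as $t\to\infty$,
$$\bar a(t)\sim\frac{ta(t)}\alpha,\quad\int_0^t\bar a\sim\frac{t\bar a(t)}{1-\alpha},\quad\hat k(1/t)\sim\frac1{\Gamma_{\rm E}(1-\alpha)\bar a(t)},\quad U(t)\sim\frac{c_\alpha}{ta(t)}.\tag{23}$$
Here $\Gamma_{\rm E}$ is Euler's gamma function. Note also that $G$, $h$ and $m$ are positive and nonincreasing.

**Lemma 4.2.** *For $1\le t\le1/\rho$:*

- *(a) $G(xt)\ge G(t)\inf_{u\ge t}a(xu)/a(u)$ for $x\ge1$. This holds for all $t>0$. In particular $G(t)\le CG(2t)$ for all $t\ge1$.*
- *(b) $a(2t)\int_0^tm\le G(t)$ and $\int_t^\infty a(r)m(r)\,dr\le CG(t)$.*
- *(c) $\int_0^\infty h(s\vee t)k(s)\,ds\le CG(t)/(ta(t))$.*
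- *(d) $M(t)\le CtG(t)$.*

*Proof.* Regular variation and monotonicity give $a(u)\le Ca(2u)$ for $u\ge1$.

(a) Insert $a(xt+r)\ge a(x(t+r))$ in (22), and note that the infimum is at most one.

(b) In (22), use $a(t+r)\ge a(2t)$ for $r\le t$, and $a(t+r)\ge a(2r)\ge a(r)/C$ for $r\ge t$.

(c) The number $t+s$ is at most $2(s\vee t)$, and it exceeds $s\vee t$ by at most $1/\rho$. So (a) gives $h(s\vee t)\le Ch(t+s)$, and the integral is at most $Cm(t)$. By (b), $ta(2t)m(t)\le G(t)$.

(d) Write $h=h^{(1)}+h^{(2)}$ with $h^{(2)}(s)=h(s\vee t)$. Then $0\le h^{(1)}\le h1_{[0,t]}$. Let $m=m^{(1)}+m^{(2)}$ be the corresponding split in (22). We have
$$M(t)=\epsilon\lambda+\Gamma t+\sum_{i=1,2}\Big(m^{(i)}(0)+\int_0^t\!\!\int_0^\infty a(x+r)m^{(i)}(r)\,dr\,dx\Big).$$
The term $i=1$ is at most
$$m^{(1)}(0)+\int_0^\infty\bar a\,m^{(1)}=\int_0^\infty h^{(1)}\,(k+\bar a*k)=\int_0^\infty h^{(1)}\le\Gamma t+\epsilon\int_0^tG.$$
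Since $m^{(2)}$ is nonincreasing, the term $i=2$ is at most $m^{(2)}(0)\big(1+\int_0^t\bar a\big)$. By (23) the second factor is at most $Ct^2a(t)$, so by (c) this term is at most $CtG(t)$. Altogether,
$$M(t)\le\epsilon M(t)+2\Gamma t+CtG(t).$$
Now use $\epsilon\le\frac12$ and $\Gamma\le G(t)$. ∎

*Step 1: compactness.* Take $t_j\to\infty$ and $\rho_j$ with $\rho_jt_j\to0$. With $G,h,m,\Gamma$ evaluated at $\rho_j$, define
$$f_j(x)=\frac{G(t_jx)}{G(t_j)},\qquad h_j(x)=\frac{h(t_jx)}{G(t_j)},\qquad g_j=\frac\Gamma{G(t_j)},$$
$$a_j(x)=\frac{a(t_jx)}{a(t_j)},\qquad m_j(x)=\frac{t_ja(t_j)m(t_jx)}{G(t_j)},\qquad U_j(x)=t_ja(t_j)U(t_jx).$$
Then (22) reads
$$f_j(x)=g_j+\int_0^\infty a_j(x+r)m_j(r)\,dr,\qquad m_j(r)=\int_0^\infty h_j(r+s)\,dU_j(s).\tag{24}$$
We have $a_j(x)\to x^{-1-\alpha}$, and $U_j(x)\to c_\alpha x^\alpha$ by (23).

Each $f_j$ is nonincreasing, with $f_j(1)=1$. By (a),
$$\liminf_j\frac{f_j(x')}{f_j(x)}\ge\Big(\frac{x'}x\Big)^{-1-\alpha}\qquad\text{for }0<x<x'.$$
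By Helly's theorem, a subsequence of the $f_j$ converges pointwise on $(0,\infty)$. The last bound shows that the limit $f$ is finite, positive and continuous, so the convergence is locally uniform. We may also assume $g_j\to g\in[0,1]$. Then $h_j\to g+\epsilon f$ locally uniformly.

By (c) at $t=t_j$ we have $\int_1^\infty h_j\,dU_j\le C$. Therefore $\int_1^\infty(g+\epsilon f(s))s^{\alpha-1}ds<\infty$. This forces $g=0$ and, since $f$ is monotone, $R^\alpha f(R)\to0$ as $R\to\infty$. By (d) and Fatou's lemma,
$$\int_0^1f<\infty.\tag{25}$$
In particular $\eta f(\eta)\to0$ as $\eta\to0$.

*Step 2: the limiting equation.* Apply (c) and (b) at $t=Rt_j$, and (b) at $t=\eta t_j$. This gives
$$\limsup_j\int_R^\infty h_j\,dU_j\le CR^\alpha f(R),$$
$$\limsup_j\int_R^\infty a_jm_j\le Cf(R),\qquad\limsup_j\int_0^\eta m_j\le(2\eta)^{1+\alpha}f(\eta).$$
All three bounds tend to zero as $R\to\infty$ and $\eta\to0$.

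Fix $r>0$. For $s\in[0,R]$ the functions $h_j(r+s)$ converge uniformly and the measures $dU_j$ converge weakly. As $h_j(r+s)\le h_j(s)$, the first bound controls the remainder. Hence
$$m_j(r)\to m_\infty(r):=\epsilon c_\alpha\int_0^\infty f(r+s)\,\alpha s^{\alpha-1}ds.$$
The $m_j$ are monotone, so they are uniformly bounded on $[\eta,R]$. As $a_j(x+r)\le\min(a_j(x),a_j(r))$, the other two bounds control the remainders in the first equation of (24). Thus
$$f(x)=\int_0^\infty(x+r)^{-1-\alpha}m_\infty(r)\,dr.$$
Substitute $m_\infty$, put $y=r+s$, and use
$$\int_0^y\alpha s^{\alpha-1}(x+y-s)^{-1-\alpha}ds=\frac{(y/x)^\alpha}{x+y}.$$
We obtain
$$x^\alpha f(x)=\epsilon c_\alpha\int_0^\infty\frac{y^\alpha f(y)}{x+y}\,dy,\qquad x>0.\tag{26}$$

*Step 3: the exponent.* Put $F(u)=e^{\alpha u}f(e^u)$. Equation (26) says that $F=F*\varphi$ on $\mathbb R$, with $\varphi(u)=\epsilon c_\alpha/(1+e^u)$.

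We use Deny's theorem [Den60]. If $\varphi$ is positive and continuous, then every continuous $F\ge0$ with $F=F*\varphi$ is a positive mixture of the functions $e^{-\vartheta u}$, over the real $\vartheta$ for which $\int e^{\vartheta u}\varphi(u)\,du=1$.

In our case the integral equals $\epsilon\sin(\pi\alpha)/\sin(\pi\vartheta)$ for $0<\vartheta<1$, and it is infinite otherwise. The roots are $\theta$ and $1-\theta$, with $\theta$ as in (2). Since $f(1)=1$,
$$f(x)=(1-\xi)\,x^{-\alpha-\theta}+\xi\,x^{-1-\alpha+\theta}\qquad\text{for some }\xi\in[0,1].$$
Because $\epsilon<1$, we have $0<\theta<\min(\alpha,1-\alpha)$. So $\alpha<\beta<1$, and the second power is not integrable at zero. By (25), $\xi=0$. Every subsequential limit is therefore $x^{-\beta}$, which proves the first limit in part 1.

For the second limit, take $0<\eta<x$. By (d),
$$0\le\frac{M(xt_j)}{t_jG(t_j)}-\int_\eta^xf_j\le C\eta f_j(\eta)\to C\eta^{1-\beta}.$$
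Hence $M(xt_j)/(t_jG(t_j))\to x^{1-\beta}/(1-\beta)$, and part 1 follows.

*Step 4: the amplitude.* Fix $\eta>0$; constants may now depend on $\eta$. By part 1 there is an $R$ such that
$$2^{-\beta-\eta}\le\frac{G(2t)}{G(t)}\le2^{-\beta+\eta}\qquad\text{whenever }R\le t\le\frac1{R\rho}.$$
Go from any $t\in[1,1/\rho]$ to $1/\rho$ by repeated doubling. All but a bounded number of the steps lie in this range, and (a) controls the others. This proves part 2 with $G(1/\rho)$ in place of $\Gamma$.

We know that $G(1/\rho)\ge\Gamma$. For the reverse bound, (15) and (20) give
$$(1-\epsilon)\langle k,Kk\rangle=\Gamma\rho\int_0^\infty e^{-\rho t}U(t)^2dt\le C\,\Gamma\,U(1/\rho)^2\qquad(\rho\le1),$$
by regular variation of $U$. For $t\le1/\rho$ we have $(Kk)(t)\ge G(1/\rho)U(t)$. Hence $\langle k,Kk\rangle\ge G(1/\rho)U(1/\rho)^2/(2e)$. So $G(1/\rho)\le C\Gamma$, which completes part 2.

Finally, $\lambda\le M(1)\le CG(1)$ by (d), and $G(1)\le\Gamma+\kappa m(0)\le\Gamma+\kappa\lambda$ by (22). Part 3 now follows from part 2 at $t=1$. ∎

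### 4.4 Proof of Theorem 3.8

The function $e^{-\rho t/2}G(t)$ is integrable, convex and nonincreasing, so its cosine transform is nonnegative. Thus (11) holds. By Theorem 3.5, it remains to show that (19) holds for exactly one $A$.

Let $H^2$ be the Hardy space of the half plane $\operatorname{Re}z>\rho/2$, so that $L^2(\ell)=H^2\oplus\overline{H^2}$. On $\ell$, where $\bar z=\rho-z$, define
$$\Phi=\hat K-\frac\Gamma z-\overline{\hat L}=\hat K-\epsilon\overline{\hat K}-\frac{\Gamma\rho}{|z|^2}.$$
By (15) and (16), equation (19) says that $\Phi\hat k$ is orthogonal to $\hat V\hat k$ for every $V\in\mathcal W$. By density this is equivalent to
$$\frac\Phi{z\hat A}\in\overline{H^2}.\tag{27}$$

The function $e^{-\rho t/2}G(t)$ is strictly decreasing wherever it is positive. Its sine transform is therefore positive for $\omega>0$. So $\operatorname{Im}\Phi=(1+\epsilon)\operatorname{Im}\hat K$ has the sign of $-\omega$. Also $\Phi\to(1-\epsilon)\lambda>0$ as $|\omega|\to\infty$, and $\Phi(\rho/2)<0$ by (14). Hence $\Phi$ has no zero on $\ell$, and its argument increases by $2\pi$ as $\omega$ runs over $\mathbb R$.

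The argument of $\bar z/z=\rho/z-1$ decreases by $2\pi$. So $\Phi\bar z/z$ has winding number zero and does not vanish on $\ell$ or at infinity. It is a constant plus the Fourier transform of an integrable function. By Krein's factorization theorem [Kre62], such a function factors uniquely as
$$\Phi\,\frac{\bar z}z=\hat A\,\overline{\hat Z},$$
where $A$ and $Z$ are invertible in the complexification of $\mathcal W$ and $A$ has unit atom. Since $\Phi(\bar z)=\overline{\Phi(z)}$, uniqueness implies that both factors are real. For this $A$ the function in (27) is $\overline{\hat Z/z}$, so (27) holds.

Suppose $A'$ also satisfies (27), and put $Q=A(A')^{-1}$. Dividing by $\overline{\hat Z}$ shows that $\hat Q/\bar z\in\overline{H^2}$. Write
$$\frac{\hat Q(z)}{\bar z}=\frac{\hat Q(z)-\hat Q(\rho)}{\rho-z}+\frac{\hat Q(\rho)}{\bar z}.$$
The first term lies in $H^2$ and the second in $\overline{H^2}$. So the first vanishes and $\hat Q$ is constant. As $Q$ has unit atom, $A'=A$. ∎

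## 5 Equilibrium Analysis

### 5.1 Price Analysis

We first locate the Almgren-Chriss model among the equilibria.

**Proposition 5.1.** *Let $N\ge3$. The function $G$ in (10) is constant if and only if the flow has the form (6). For $\kappa=\phi+\psi$ and $\nu=\phi\psi$ with $\phi,\psi>0$, the equilibrium exists and*
$$G=\frac{\gamma\sigma_D^2}N\,\frac{\rho+\phi+\psi}\Delta,\qquad\lambda=\frac{\gamma\sigma_D^2}{(N-2)\Delta},\qquad\Delta=(\rho+\phi)(\rho+\psi)+\frac{\phi\psi}{N-1}.$$

*Proof.* If $G$ is constant, (19) reads
$$(1-\epsilon)\lambda\,\delta+(G-\Gamma)I=(\Gamma+\epsilon G)\,TI.$$
The factor $\Gamma+\epsilon G$ is nonzero, since otherwise the left side would give $G=\Gamma>0$, a contradiction. So $TI$ lies in the span of $\delta$ and $I$. By (17), $\chi(z)=z+\kappa+\nu/z$ for some $\kappa,\nu$.

Conversely, such a $\chi$ gives $TI=(\delta-\frac\nu\rho I)/\chi(\rho)$. The span is then invariant under $T$ and contains (10). Matching coefficients gives the formulas. Both are positive, so (11) holds. ∎

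These coefficients have the same competitive limit as those in [Sin21, Theorem 3.5], but for finite $N$ they generally differ. In the optimal response problem of [Sin21, Proposition 4.2], the rivals' quotes continue to depend on the true $S_t$ after a deviation. This describes a market where liquidity orders are public. If the rivals instead recover $S_t$ from prices, a deviation also changes the value they recover. Our rules account for this.

The distinction matters for the exponent. Suppose quotes could depend on the true flow, with a market maker's own trades entering only through her current rate and inventory. A deviation would move the price by $N\epsilon K_0v$, for some $K_0$ in the span of $\delta$ and $I$. The computation leading to (19) would then give $K=\Gamma I+T(\Gamma I+\epsilon K_0)$. Only $TI$ would appear, and none of the higher powers in (10).

Next consider the competitive limit, where $N\to\infty$ with $\gamma/N$ fixed. By (10) the kernel tends to $\Gamma(I+TI)$. For a self-exciting flow, (21) gives
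$$\lambda_\infty=\Gamma\hat k(\rho),\qquad G_\infty(t)=\Gamma+\Gamma\hat k(\rho)\int_0^\infty a(t+r)e^{-\rho r}dr.$$
Suppose the flow has memory $\alpha$. Then (23) shows that $G_\infty(t)\sim\Gamma\hat k(\rho)\bar a(t)$ as $t\to\infty$ and $\rho t\to0$. This is the kernel that [Jai15] obtains from martingale prices, and its exponent is $\alpha$. Also $\lambda_\infty/\Gamma=\rho^{-\alpha+o(1)}$, so Theorem 3.7 gives
$$\frac\lambda{\lambda_\infty}=\rho^{-\theta+o(1)}\qquad\text{as }\rho\to0.$$
Thus no finite number of market makers is close to competitive uniformly in $\rho$.

The table shows the exponents for $\alpha=\frac14$. This corresponds to a Hurst exponent of $\frac34$, close to the estimate in [MORS26] for the persistent part of order flow.

| $N$ | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|
| Decay of $G$: $\beta$ | 0.365 | 0.307 | 0.275 | 0.250 |
| Growth of $M$: $1-\beta$ | 0.635 | 0.693 | 0.725 | 0.750 |

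With fewer market makers, impact decays faster, and the impact of a steadily executed order is more concave in its duration.

Finally, condition (11) can fail even for a stable flow. In the next example orders reverse after a delay.

**Proposition 5.2.** *Let $\chi(z)=z+1+5/(z+1)$ and $N\ge3$. For all small $\rho$ there is no equilibrium.*

*Proof.* The zeros of $\chi$ are $-1\pm i\sqrt5$, so it defines an order flow. By (17),
$$Te_y=\frac1{\chi(\zeta)}\Big(\delta-\frac5{\zeta+1}e_1\Big).$$
Hence $K/\Gamma=I+l\delta-Je_1$ for some numbers $l$ and $J$. By (19), their limits as $\rho\to0$ solve the nonsingular system
$$J=\frac{5(1+\epsilon)}6-\frac{5\epsilon J}9,\qquad(1-\epsilon)l=\frac{1+\epsilon}6-\frac{2\epsilon J}9.$$
So $J>0$ and $(1-\epsilon)l=(\frac15-\frac\epsilon9)J$, which gives $l<\frac25J$. Therefore $\operatorname{Re}\hat L(\rho/2+i)/\Gamma\to\epsilon(l-J/2)<0$, and (11) fails. ∎

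### 5.2 Profit and Inventory Analysis

Identity (20) has a direct meaning. In every equilibrium, the discounted cost paid by the liquidity traders is
$$\mathbb E\int_0^\infty e^{-\rho t}\mathcal N_t(P_t-p_t)\,dt=\frac{N-1}{N-2}\cdot\frac{\gamma\sigma_D^2}N\,\mathbb E\int_0^\infty e^{-\rho t}S_t^2\,dt.$$
This is the competitive cost times the one period markup, whatever the order flow. Yet under long memory the markup on a short unanticipated order is $\rho^{-\theta+o(1)}$. Aggregate market making revenue can therefore look nearly competitive while the impact of such an order is far above its competitive level.

By (12), inventories satisfy
$$X^n_t=\frac{S_t}N+X^n_0\Big(1-\int_0^tw_s\,ds\Big).$$
New flow is shared equally, and initial imbalances follow a deterministic path. For the flow of [Sin21], substitution in (13) gives $w_t=\varkappa e^{-\varkappa t}$, where $\varkappa$ is the positive root of
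$$\epsilon\lambda\varkappa+(\Gamma+\epsilon G)\frac\varkappa{\rho+\varkappa}=\Gamma.$$
So the exponential convergence to equal holdings found there persists under anonymous trading.

## 6 Conclusion

Among linear symmetric equilibria, the law of order flow determines the impact kernel of an anonymous market through one linear equation. For self-exciting flows with long memory, the decay exponent depends on the number of market makers as well as on the flow, and it exceeds the efficient market value for every finite $N\ge3$. We have not treated nonlinear or asymmetric equilibria, or order flow that responds to prices.
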